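# A Solvable Theory of Self-Truncating Data Poisoning: Scaling Exponents from the Hard Edge Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The clean loss of a language model pre-trained at poison rate $\varepsilon$ rises roughly as $\varepsilon^a$ with non-integer $a$. Halder, Dey and Pehlevan explain this by a heavy tail together with a cut-off, either a clipping level or a stopping time, that is tuned to $\varepsilon$. We ask whether the poison can supply the cut-off itself, and show that it does.

We work in their local model of training. The clean curvature has a hard edge with exponent $\alpha<1$, and we take its eigenvectors to be in generic position relative to the poison. By a Dvoretzky-type argument, any sufficiently diverse poison with a smooth convex loss acts on gradient flow as weight decay plus a constant force. This gives the degradation in closed form, up to and including convergence, and its exponents depend only on $\alpha$. They are $1+\alpha$ when data are ample and $\alpha$ in an intermediate window. Once a Gaussian poison can be memorized, the exponent with noiseless clean data is $1/\alpha$, with a squared logarithm. We also determine when poison lowers the clean loss, and which size of repeated poison pool does the most harm.

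## 1 Introduction

Halder, Dey and Pehlevan (2026), hereafter HDP, compare poisoned and clean pre-training runs at equal training time $T$. They find that the difference in clean loss,

$$\Delta(\varepsilon,T):=\mathcal R(\theta_\varepsilon(T))-\mathcal R(\theta_0(T)),$$

follows a fractional power of $\varepsilon$. They also measure the preconditioned Gauss–Newton spectrum of a trained model. The fraction of eigenvalues below $\lambda$ behaves like $\lambda^\alpha$ with $\alpha\approx0.3$.

Their theory connects these observations under two hypotheses. First, training must stop at a time of order $\varepsilon^{-1/(\beta+\gamma)}$, although the experiments use one token budget for all poison rates. Second, the resulting exponent $2\beta/(\beta+\gamma)$ involves an unmeasured spectral exponent $\gamma$ of the poison.

Poison contributes curvature as well as force. On directions with $\lambda\lesssim\varepsilon$ that curvature is not a small perturbation, and a hard edge supplies many such directions. This suggests our question: **does the poison truncate the spectrum by itself, so that $\alpha$ alone fixes the exponent?**

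**Technical contributions:**

1. **Self-truncation.** The poison acts as weight decay whose strength is its mean curvature (Result 1). The poisoned examples may be deterministic, their labels are arbitrary, and the loss may be softmax cross-entropy.

2. **A closed formula over training time.** The degradation depends on the poison through three scalars (Result 2). It saturates after time $1/\varepsilon$, so no tuning is needed.

3. **Three scaling windows.** Let $\phi$ be the ratio of parameters to clean examples. For Gaussian gibberish and noiseless clean data, Results 3 and 4 give the following at convergence. The first two laws extend, with exact constants, to general sub-Gaussian poison.

| Poison rate | Order of $\Delta$ | Exponent at $\alpha=0.3$ |
|---|---|---|
| $\phi\ll\varepsilon\ll1$ | $\varepsilon^{1+\alpha}$ | $1.3$ |
| $\phi^{1/(1-\alpha)}\ll\varepsilon\ll\phi$ | $\phi\,\varepsilon^{\alpha}$ | $0.3$ |
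| $\varepsilon\ll\phi^{1/(1-\alpha)}$ | $(\varepsilon/\phi)^{1/\alpha}\log^2(\phi\varepsilon^{\alpha-1})$ | $3.3$ |

4. **The sign and the worst case.** With noisy clean data, small doses of poison can help, and we find the threshold. With noiseless clean data, repeating a pool of gibberish of the right size attains the largest possible order of damage (Corollary 5).

## 2 Related Work

**Poisoning exponents.** The observable, the local model and the hard-edge hypothesis are due to HDP. So is the discovery, in a truncated regression model, that the small-poison and ample-data limits need not commute. Their treatment of training dynamics expands the trajectory to first order in $\varepsilon$. We control the full nonlinear flow.

**Training on mixtures.** Dohmatob et al. (2024) and Wu et al. (2026) derive deterministic equivalents for ridge regression on mixed data with commuting covariances. Dai and Zheng (2026) model how mixture weights enter scaling laws. Jain et al. (2024) observe that unrelated data can help by acting as a regularizer; the bias term in their law is quadratic in the mixture weight. Here the hard edge makes the regularizer isotropic and the power fractional. Keeping the Hessian of the perturbing data is also the idea behind the Newton approximation to group influence (Koh et al., 2019).

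**Kernel regression and repeated data.** For square loss at convergence, with noiseless clean data, our problem is ridge regression on the poison with the inverse clean curvature as kernel. The degradation is then half the squared norm of the regressor. With Gaussian inputs, that special case is accessible through known fixed-point formulas (Cui et al., 2021). The norm growth proved by Wang et al. (2024) is the square-loss counterpart of our exponent $1/\alpha$. Those results do not cover general convex losses, deterministic poison or training dynamics.

Hernandez et al. (2022) observed that damage from repetition peaks at an intermediate pool size, and Chudnovsky et al. (2026) give a regression model of this effect. Corollary 5 locates such a peak in terms of the hard edge.

**Random sections.** Our main lemma adapts Milman's (1971) form of Dvoretzky's theorem, using the increment argument of Schechtman (2006).

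## 3 Self-truncation and why it happens

### 3.1 The local model

Let $\theta\in\mathbb R^P$ be the displacement from a checkpoint, in preconditioned coordinates, and write $\|u\|_A^2=u^\top Au$. The clean excess risk is

$$\mathcal R(\theta)=\tfrac12\|\theta-\theta_\star\|_A^2,\qquad \|\theta_\star\|=r>0.$$

The training loss on $D$ clean examples is $\mathcal R(\theta)-\xi^\top\theta$. Given $A$, the vector $\xi\sim\mathcal N(0,\sigma^2A/D)$ models the train–eval gap, so $\sigma=0$ is the noiseless case.

We insert $n$ poisoned examples, with logit Jacobians $J_i\in\mathbb R^{V\times P}$ and losses $\ell_i:\mathbb R^V\to\mathbb R$. Put

$$\Psi(\theta)=\frac1D\sum_{i=1}^n\ell_i(J_i\theta),\qquad \varepsilon=\frac nD,\qquad \phi=\frac PD .$$

The poisoned run is

$$\dot\theta_\varepsilon=-A(\theta_\varepsilon-\theta_\star)+\xi-\nabla\Psi(\theta_\varepsilon),\qquad\theta_\varepsilon(0)=0. \tag{1}$$

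The clean run $\theta_0$ omits $\Psi$.

All limits are along sequences with $P\to\infty$ and $V,r,\sigma,\alpha$ fixed. Constants $c,C$ and those hidden in $\lesssim$ do not depend on $P$. For random quantities, $\asymp$ means that the ratio is positive with probability tending to one, and that it and its reciprocal are bounded in probability.

**Assumption 1 (Hard edge in generic position).** We have $A=O\Lambda O^\top$, with $\Lambda$ deterministic and diagonal and $O$ Haar orthogonal. Let $F_P(\lambda)$ be the fraction of eigenvalues at most $\lambda$. For some $\alpha\in(0,1)$ and $c_\mu>0$:

- $F_P(\lambda)\le C\lambda^\alpha$ for all $\lambda\ge0$;
- $F_P(\lambda)/\lambda^\alpha\to c_\mu$ whenever $\lambda\to0$ and $P\lambda^\alpha\to\infty$.

An example is $\lambda_k=(k/P)^{1/\alpha}$.

**Assumption 2 (Oblivious convex poison).** The target $\theta_\star$ and the poison are deterministic. Each $\ell_i$ is convex, and its Hessian is bounded by $C$ and $C$-Lipschitz. Moreover,

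$$\frac1n\sum_i\|\nabla\ell_i(J_i\theta_\star)\|^2\le C,\qquad \frac1n\sum_i\|J_i\|_F^3\le CP^{3/2},\qquad \omega:=\frac{\operatorname{tr}\nabla^2\Psi(\theta_\star)}P\ge c\varepsilon .$$

Thus the attacker may know the target, but not the flat directions. Define

$$G=\nabla\Psi(\theta_\star),\qquad L=\Big\|\frac1D\sum_iJ_i^\top J_i\Big\|_{\rm op}.$$

Assumption 2 gives

$$\omega\asymp\varepsilon,\qquad \nabla^2\Psi\preceq CLI,\qquad \|G\|^2\lesssim L\omega,\qquad L\gtrsim\varepsilon+\phi. \tag{2}$$

The last bound holds because $\nabla^2\Psi(\theta_\star)$ has trace $\omega P$ and rank at most $\min(P,nV)$.

### 3.2 The poison as weight decay

Let $\tilde\theta$ solve

$$\dot{\tilde\theta}=-(A+\omega I)(\tilde\theta-\theta_\star)+\xi-G,\qquad \tilde\theta(0)=0.$$

This is the clean run with weight decay $\omega$ and the constant force $\omega\theta_\star-G$.

**Result 1 (Self-truncation).** *Under Assumptions 1 and 2, suppose*

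$$P\omega^\alpha\to\infty,\qquad L\omega^{\alpha-1}\to0. \tag{3}$$

*Then, for every $x_0>0$,*

$$\sup_{x_0/\omega\le T\le\infty}\Big(\|\theta_\varepsilon(T)-\tilde\theta(T)\|_{A+\omega I}^2+\big|\mathcal R(\theta_\varepsilon(T))-\mathcal R(\tilde\theta(T))\big|\Big)=o_{\mathbb P}(L\omega^\alpha).$$

The proof is in Appendix A.4.

The poison's Hessian need not be close to $\omega I$, and its rank may be $o(P)$. However, the trajectory responds mainly in the roughly $P\omega^\alpha$ directions flatter than $\omega$. Condition (3) says that this number is large, yet small compared with the poison's effective rank $P\omega/L$. On a random section of such low dimension, the nonlinear part of $\Psi$ is nearly round.

### 3.3 The scaling form

Let $q_x(y)=(1-e^{-xy})/y$ and $\langle\psi\rangle=\alpha c_\mu\int_0^\infty\psi(y)y^{\alpha-1}dy$. Define

$$
\begin{aligned}
I_1(x)&=\langle y\,q_x(y+1)^2\rangle,& I_2(x)&=\langle y\,e^{-x(y+1)}q_x(y+1)\rangle,\\
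I_3(x)&=(1-e^{-2x})\langle y\,e^{-2xy}\rangle,& I_4(x)&=\langle y^2q_x(y)^2-y^2q_x(y+1)^2\rangle .
\end{aligned}
$$

**Result 2 (Degradation over training).** *In the setting of Result 1, let $\omega T\to x\in(0,\infty]$. Then*

$$2\Delta=\|G\|^2\omega^{\alpha-1}I_1(x)+2\theta_\star^\top G\,\omega^\alpha I_2(x)-r^2\omega^{1+\alpha}I_3(x)-\sigma^2\phi\,\omega^\alpha I_4(x)+o_{\mathbb P}(L\omega^\alpha).$$

*With $\kappa=c_\mu\pi\alpha/\sin(\pi\alpha)$, the values at $x=\infty$ are $I_1=\alpha\kappa$, $I_2=I_3=0$ and $I_4=(1+\alpha)\kappa$.*

Appendix A.5 contains the proof. The case $x=\infty$ covers every horizon $T\gg1/\varepsilon$, including exact minimization.

The restriction $\alpha<1$ matters. If instead $\operatorname{tr}A^{-1}=O(P)$ and $\sigma=0$, monotonicity of $\nabla\Psi$ gives $2\Delta(\varepsilon,\infty)\le G^\top A^{-1}G=O_{\mathbb P}(\|G\|^2)$, which is the usual quadratic response.

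## 4 Sampled poison and the three scaling windows

We now take cross-entropy losses $\ell_i(z)=-\log\operatorname{softmax}(z_i^{\rm in}+z)_{y_i}$, where $z_i^{\rm in}$ are the checkpoint logits. The triples $(J_i,y_i,z_i^{\rm in})$ are i.i.d. and independent of $(O,\xi)$. Assumption 1 remains in force. The controlling parameter is the number of flat directions per poisoned example,

$$\nu:=\frac{P\varepsilon^\alpha}{n}=\phi\,\varepsilon^{\alpha-1}.$$

### 4.1 Too much poison to memorize

Assume that each coordinate of $J_ia$ has sub-Gaussian norm at most $C$ for every unit vector $a$. Labels may depend on the Jacobians in any way. With $g_i=J_i^\top\nabla\ell_i(J_i\theta_\star)$, define

$$g=\mathbb Eg_i,\qquad v=\frac{\mathbb E\|g_i\|^2}{P},\qquad h=\frac{\mathbb E\operatorname{tr}\big(J_i^\top\nabla^2\ell_i(J_i\theta_\star)J_i\big)}P,$$

and assume $h\ge c$.

**Result 3 (The exponents $1+\alpha$ and $\alpha$).** *Suppose $\varepsilon\to0$, $P\varepsilon^\alpha\to\infty$, $\nu\to0$ and $h\varepsilon T\to x\in(0,\infty]$. Then*

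$$2\Delta=\varepsilon^{1+\alpha}\Phi(x)+\phi\,\varepsilon^\alpha\,\Xi(x)+o_{\mathbb P}(\varepsilon^{1+\alpha}+\phi\varepsilon^\alpha), \tag{4}$$

*where*

$$\Phi=h^{\alpha-1}\big(\|g\|^2I_1+2h\,\theta_\star^\top g\,I_2-h^2r^2I_3\big),\qquad \Xi=h^{\alpha-1}\big(vI_1-\sigma^2hI_4\big).$$

*In particular, whenever $\varepsilon T\to\infty$, up to the same error,*

$$\boxed{\;\Delta=\frac{\kappa h^{\alpha-1}}2\Big[\alpha\|g\|^2\,\varepsilon^{1+\alpha}+\big(\alpha v-(1+\alpha)\sigma^2h\big)\,\phi\,\varepsilon^\alpha\Big].\;}$$

The proof is in Appendix B.1. The two terms have different origins.

- **Mean force.** The poison pushes with force $\varepsilon g$ against a curvature of at least $h\varepsilon$. This displaces a fraction $\varepsilon^\alpha$ of the modes, which have clean curvature of order $\varepsilon$.
- **Sampling noise.** Those modes also absorb the poison's gradient noise, while the induced weight decay removes clean noise from them. For $\varepsilon\ll\phi$, the net effect changes from helpful to harmful at $v/h=(1+1/\alpha)\sigma^2$.

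We call the poison *Gaussian gibberish* if $J_i$ has independent standard normal entries, $y_i$ is independent of $J_i$, $z_i^{\rm in}=0$ and $V\ge2$. Then $h$ and $v$ have positive limits, and Gaussian integration by parts gives $g=(h+o(1))\theta_\star$.

### 4.2 Poison that can be memorized

**Result 4 (The exponent $1/\alpha$).** *Consider Gaussian gibberish at $T=\infty$, with $\varepsilon\to0$, $n\to\infty$ and $\nu\ge c$.*

*(i) If $\sigma=0$, then $\Delta\asymp(\varepsilon/\phi)^{1/\alpha}\log^2(2+\nu)$.*

*(ii) If $\sigma>0$ and $\nu\to\infty$, then $-\Delta\asymp\varepsilon$.*

The proof is in Appendix B.2. This result covers $\varepsilon\to0$ at fixed $\phi$, whereas sending $\phi\to0$ first gives the exponent $1+\alpha$. The two limits therefore fail to commute even without truncation. The result also shows that the second condition in (3) cannot be dropped.

### 4.3 The most harmful pool

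When $\sigma=0$, the number $D$ enters only through the weight $1/D$ of each poisoned example. The model then also describes a pool of $n$ distinct examples, repeated until their total weight is $\varepsilon$.

**Corollary 5 (Pool size).** *Take Gaussian gibberish with $\sigma=0$ and $T=\infty$. Let $\varepsilon\to0$, $n\to\infty$ and $P\varepsilon^\alpha\to\infty$. With $\nu=P\varepsilon^\alpha/n$,*

$$\frac\Delta\varepsilon\asymp\begin{cases}\varepsilon^\alpha+\nu,&\nu\le1,\\ \nu^{-1/\alpha}\log^2(2+\nu),&\nu\ge1.\end{cases}$$

This follows from Results 3 and 4 along subsequences on which $\nu$ converges in $[0,\infty]$.

For any nonnegative poison loss, comparing the minimizer with $\theta_\star$ gives $\Delta\le\Psi(\theta_\star)$. This is $O(\varepsilon)$ when the poison's mean loss at $\theta_\star$ is bounded. Hence a pool of $n\asymp P\varepsilon^\alpha$ random examples is, up to a constant, as harmful as any such attack, even one that knows $A$.

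## 5 What the law may say about LLM pre-training

**The tuned horizon is the start of a plateau.** In generic position, the exponents of HDP are $\beta=(1+\alpha)/2$ and $\gamma=(1-\alpha)/2$. Their crossover time is then $1/\varepsilon$, and their exponent there is $1+\alpha$. Beyond that time their expansion grows as $\varepsilon^2T^{1-\alpha}$. Result 3 shows that the true degradation saturates. A single long horizon displays the exponent $1+\alpha$ for all small $\varepsilon\gg\max(\phi,1/T,P^{-1/\alpha})$.

**The slope can drift in either direction.** Substituting $y=t/x$ in the integrals shows that $x^\alpha\Phi(x)$ and $x^{\alpha-1}\Xi(x)$ have finite limits as $x\to0$. For small $x$, the two terms of (4) are therefore proportional to $\varepsilon T^{-\alpha}$ and $\phi\varepsilon T^{1-\alpha}$. Both are linear in $\varepsilon$. For large $x$, the slope is $1+\alpha$ if the first term dominates and $\alpha$ if the second does.

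HDP report slopes that begin near one, rising for larger models and falling for smaller ones. They also suggest that larger models have a smaller effective $\phi$. Equation (4) is qualitatively consistent with this when $\Xi>0$. We have not fitted their data.

**A direct test.** The quantities $G$ and $\omega$ can be estimated at a clean solution from one poison gradient and one trace estimate. Result 1 predicts that the corresponding weight decay and force reproduce the poisoned run's clean loss.

## 6 Conclusion and limitations

A hard edge with $\alpha<1$ produces fractional poisoning exponents with no external cut-off. In generic position the exponents depend only on $\alpha$, and the poison determines the constants.

These are theorems about the local model. The clean loss is quadratic, the training and validation curvatures agree, the preconditioner is frozen, and the optimizer is gradient flow. Generic position is a modeling hypothesis, and real poison may share flat directions with clean text. The memorization window is treated only for Gaussian gibberish at convergence, and only up to constants.

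## Appendix A. Proofs for the self-truncation mechanism

### A.1 Standard facts

Let $U$ be uniform on the unit sphere of $\mathbb R^P$. Let $W(\mathcal T)=\mathbb E\sup_{a\in\mathcal T}Z^\top a$, with $Z\sim\mathcal N(0,I)$, denote Gaussian width. For F1 and F2 see Vershynin (2018).

- **F1 (Lévy).** A 1-Lipschitz function of $U$ deviates from its mean with sub-Gaussian norm at most $C/\sqrt P$.
- **F2 (Talagrand).** If a process with constant mean satisfies $\|Y_a-Y_{a'}\|_{\psi_2}\le B\|a-a'\|$ on $\mathcal T$, then $\mathbb E\sup_{a,a'\in\mathcal T}|Y_a-Y_{a'}|\le CB\,W(\mathcal T)$.
- **F3 (Brézis, 1973, Theorem 3.2).** Gradient flow on a convex function with minimizer $u_\infty$ satisfies $\|u'(\tau)\|\le\|u(\tau_1)-u_\infty\|/(\tau-\tau_1)$ for $\tau>\tau_1$.
- **F4.** For symmetric $M$, the variable $U^\top MU$ has mean $\operatorname{tr}M/P$ and variance at most $2\operatorname{tr}M^2/P^2$.

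By Assumption 1, for all $t>0$,

$$\frac{\operatorname{tr}e^{-tA}}P\le\frac{\operatorname{tr}(I+tA)^{-1}}P=\int_0^\infty\frac{tF_P(\lambda)}{(1+t\lambda)^2}\,d\lambda\lesssim t^{-\alpha}. \tag{5}$$

Write $\xi=\sigma D^{-1/2}O\Lambda^{1/2}\chi$, with $\chi$ standard normal and independent of $O$.

### A.2 Rescaling

Put $\rho^2=L\omega^{\alpha-1}\to0$ and $S=\omega\rho^2=L\omega^\alpha$. Define

$$\tau=\omega t,\quad u=\frac{\theta_\varepsilon-\theta_\star}\rho,\quad \tilde u=\frac{\tilde\theta-\theta_\star}\rho,\quad K=I+\frac A\omega,\quad \zeta=\frac\xi{\omega\rho},\quad b=\frac G{\omega\rho},$$

$$Q(u)=\frac{\Psi(\theta_\star+\rho u)-\Psi(\theta_\star)-\rho G^\top u}{S},\qquad E(u)=\nabla Q(u)-u.$$

The function $Q$ is deterministic, convex and nonnegative, with $Q(0)=0$ and $\nabla^2Q\preceq C(L/\omega)I$. The flows become

$$u'=-Ku+\zeta-b-E(u),\qquad \tilde u'=-K\tilde u+\zeta-b. \tag{6}$$

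Both start at $u_0=-\theta_\star/\rho$, and both are gradient flows of strongly convex functions. Explicitly,

$$\tilde u(\tau)=e^{-\tau K}u_0+q_\tau(K)(\zeta-b).$$

**Lemma 1 (A priori bounds).** *Let $p=(3+\alpha)/4$ and $\Gamma(s)=s^pe^{s/2}e^{-sK}\zeta$ for $s\ge0$. Then:*

*(a) $\|K^{-1}b\|_K=O_{\mathbb P}(1)$;*

*(b) $\mathbb E\|e^{-\tau K}u_0\|^2\lesssim(\omega/L)\tau^{-\alpha}$;*

*(c) $N:=1+\int_0^\infty\|\Gamma'(s)\|\,ds=O_{\mathbb P}(1)$.*

*Proof.* By F4, (2) and (5), we have $\mathbb E\,b^\top K^{-1}b\lesssim L\omega\cdot\omega^\alpha/(\omega\rho)^2=1$. Likewise $\mathbb E\|e^{-\tau K}u_0\|^2\lesssim\rho^{-2}(\omega/\tau)^\alpha$. These are (a) and (b).

For $j=0,1$, use $A\preceq\omega K$, $\phi\lesssim L$ and

$$K^{2j+1}e^{-2sK}\preceq Cs^{-2j-1}e^{-3s/2}e^{-sK/4}.$$

Together with (5), these give

$$\mathbb E\|K^je^{-sK}\zeta\|^2\le\frac{\sigma^2\phi}{\omega\rho^2}\,\frac{\operatorname{tr}K^{2j+1}e^{-2sK}}P\lesssim s^{-2j-1-\alpha}e^{-3s/2}.$$

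Hence $\mathbb E\|\Gamma'(s)\|\lesssim(s^{p-1}+s^p)s^{-(1+\alpha)/2}e^{-s/4}$. This is integrable because $p>(1+\alpha)/2$. ∎

Let $\mathcal S$ be the closed convex hull of the ellipsoid $\{\|a\|_K\le1\}$ and the curves $\pm\Gamma/N$. It is symmetric and lies in the unit ball. It has the form $O\mathcal S_0$, where $\mathcal S_0$ depends only on $\chi$.

The ellipsoid has width at most $(\operatorname{tr}K^{-1})^{1/2}$. The curve $\Gamma/N$ starts at the origin and has length at most one. Therefore

$$W(\mathcal S_0)\le(\operatorname{tr}K^{-1})^{1/2}+1\lesssim(P\omega^\alpha)^{1/2}. \tag{7}$$

We have $q_\tau(K)\zeta=\int_0^\tau s^{-p}e^{-s/2}\Gamma(s)\,ds$ with $p<1$, and $\|q_\tau(K)b\|_K\le\|K^{-1}b\|_K$. So for some $M_0=O_{\mathbb P}(1)$,

$$q_\tau(K)\zeta,\quad q_\tau(K)(\zeta-b)\ \in\ M_0\mathcal S\qquad(0\le\tau\le\infty). \tag{8}$$

Also $\|e^{-\tau K}a\|_K\le\tau^{-1/2}\|a\|$. By Lemma 1(b), for each $\delta>0$ there is therefore $M_\delta=O_{\mathbb P}(1)$ with

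$$\|e^{-\tau K}u_0\|_K\le M_\delta,\qquad \tilde u(\tau)\in M_\delta\mathcal S\qquad(\tau\ge\delta). \tag{9}$$

### A.3 The poison loss is round on the flat directions

**Lemma 2 (Roundness).** *For every fixed $M$, and hence for every $M=O_{\mathbb P}(1)$,*

$$\sup_{u\in M\mathcal S}\big|Q(u)-\tfrac12\|u\|^2\big|=o_{\mathbb P}(1),\qquad \sup_{u\in M\mathcal S,\ a\in\mathcal S}|a^\top E(u)|=o_{\mathbb P}(1).$$

*Proof.* Since $Q\ge0$ and $\nabla^2Q\preceq C(L/\omega)I$, we have $\|\nabla Q\|^2\lesssim(L/\omega)Q$. Thus $\sqrt Q$ is Lipschitz with constant $B\lesssim(L/\omega)^{1/2}=\rho\,\omega^{-\alpha/2}$.

*One point.* Fix $s>0$. By F4, $\mathbb E\|J_iU\|^3\lesssim(\|J_i\|_F^2/P)^{3/2}$. Taylor's formula, Assumption 2 and the definition of $\omega$ give

$$\mathbb EQ(sU)=\tfrac12s^2+O(\rho s^3).$$

By F1, $\operatorname{Var}\sqrt{Q(sU)}\lesssim s^2\rho^2/(P\omega^\alpha)\to0$. So $Q(sU)\to s^2/2$ in probability.

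*One sphere.* Condition on $\chi$. Put $Y_a=\sqrt{Q(Oa)}$ on the set $\mathcal T=\{a\in2(M+1)\mathcal S_0:\|a\|=s\}$, if this set is nonempty. For $a,a'\in\mathcal T$, the vectors $a_\pm=(a\pm a')/2$ are orthogonal. Given $Oa_+$, the vector $Oa_-$ is uniform on a sphere in $(Oa_+)^\perp$. The difference $Y_a-Y_{a'}$ is an odd, $2B$-Lipschitz function of $Oa_-$. By F1,

$$\|Y_a-Y_{a'}\|_{\psi_2}\lesssim B\|a-a'\|/\sqrt P.$$

By F2 and (7), $\mathbb E\sup|Y_a-Y_{a'}|\lesssim(M+1)\rho\to0$. Hence $Q\to s^2/2$ uniformly on $O\mathcal T$, in probability.

*All radii.* Fix $\delta\le1/3$ and apply this to the finitely many multiples of $\delta$ below $M+2$. Let $u\in(M+1)\mathcal S$ have $\|u\|\ge\delta$. The two neighbouring grid points on its ray lie in $2(M+1)\mathcal S$, and $Q$ is nondecreasing along rays. So, uniformly in such $u$,

$$\big|Q(u)-\tfrac12\|u\|^2\big|\le C_M\delta+o_{\mathbb P}(1).$$

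If $u\in M\mathcal S$ has $\|u\|<\delta$, take a unit eigenvector $e$ of $A$ with eigenvalue at most $\omega$. The points $u\pm2\delta e$ lie in $(M+1)\mathcal S$ and have norms in $[\delta,3\delta]$. By convexity, $0\le Q(u)\le\max_\pm Q(u\pm2\delta e)$. Letting $\delta\to0$ proves the first claim.

*Gradients.* For $u\in M\mathcal S$, $a\in\mathcal S$ and fixed $t\in(0,1]$, convexity and the first claim give

$$a^\top\nabla Q(u)\le\frac{Q(u+ta)-Q(u)}t\le a^\top u+\frac t2+o_{\mathbb P}(1),$$

uniformly. Apply this to $\pm a$ and let $t\to0$. ∎

### A.4 Proof of Result 1

Let $w=u-\tilde u$.

**Step 1: the initial layer.** By (6), $w'=-(K-I)w+\tilde u-\nabla Q(u)$. Convexity gives $-w^\top\nabla Q(u)\le Q(\tilde u)-Q(u)\le Q(\tilde u)$. Therefore

$$(\|w\|^2)'\le\|w\|^2+\|\tilde u\|^2+2Q(\tilde u).$$

Use $2Q(\tilde u)\le Q(2e^{-\tau K}u_0)+Q(2q_\tau(K)(\zeta-b))$. Bound the first term by the Hessian bound on $Q$, and the second by (8) and Lemma 2. Uniformly in $\tau$,

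$$\|\tilde u\|^2+2Q(\tilde u)\lesssim(L/\omega)\|e^{-\tau K}u_0\|^2+M_0^2+o_{\mathbb P}(1).$$

By Lemma 1(b), the integral of the first term over $[0,\delta]$ has mean $O(\delta^{1-\alpha})$. Grönwall's inequality now gives, for every $\eta>0$,

$$\lim_{\delta\to0}\limsup_{P\to\infty}\mathbb P(\|w(\delta)\|>\eta)=0. \tag{10}$$

**Step 2: all later times.** Fix $\delta$. Let $\eta_P=o_{\mathbb P}(1)$ be the second supremum in Lemma 2, with $M=M_\delta+1$. For $\tau\ge\delta$ with $w\neq0$, put $k=\|w\|_K$ and $t=\min(1,1/k)$. Both $w/k$ and $tw$ lie in $\mathcal S$.

Let $f$ be the convex objective with $u'=-\nabla f(u)$. Monotonicity gives $w^\top\nabla f(\tilde u+w)\ge w^\top\nabla f(\tilde u+tw)$. With (9), it follows that

$$-w^\top w'\ge tk^2+w^\top E(\tilde u+tw)\ge k\big(\min(k,1)-\eta_P\big). \tag{11}$$

Since $k\ge\|w\|$, on the event $\eta_P<1$ the norm $\|w\|$ decreases whenever it exceeds $\eta_P$. With (10), this proves

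$$\sup_{\tau\ge x_0}\|w(\tau)\|=o_{\mathbb P}(1)\quad\text{for every }x_0>0.$$

Consequently $u$ and $\tilde u$ are $O_{\mathbb P}(1)$ in norm, uniformly on $[x_0/2,\infty]$. By F3, $\sup_{\tau\ge x_0}\|w'\|=O_{\mathbb P}(1)$. The left side of (11) is thus uniformly $o_{\mathbb P}(1)$, which forces

$$\sup_{\tau\ge x_0}\|w(\tau)\|_K=o_{\mathbb P}(1)\quad\text{for every }x_0>0. \tag{12}$$

Since $\|\theta_\varepsilon-\tilde\theta\|_{A+\omega I}^2=S\|w\|_K^2$, the first claim follows.

**Step 3: the risk.** We have

$$\frac{\mathcal R(\theta_\varepsilon)-\mathcal R(\tilde\theta)}S=w^\top(K-I)\tilde u+\tfrac12w^\top(K-I)w .$$

By (8), $\|K^{-1}\zeta\|=O_{\mathbb P}(1)$. By (9) and Lemma 1(a), the vector

$$\tilde u-K^{-1}\zeta=e^{-\tau K}(u_0-K^{-1}\zeta)-q_\tau(K)b$$

has $K$-norm $O_{\mathbb P}(1)$, uniformly for $\tau\ge x_0$. By (12), the normalized risk difference is therefore $\zeta^\top w+o_{\mathbb P}(1)$.

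Apply Duhamel's formula to $w'=-Kw-E(u)$, with $s_0=x_0/2$:

$$\zeta^\top w(\tau)=(e^{-s_0K}\zeta)^\top w(\tau-s_0)-\int_0^{s_0}s^{-p}e^{-s/2}\,\Gamma(s)^\top E(u(\tau-s))\,ds .$$

The first term is $o_{\mathbb P}(1)$ by Lemma 1(c) and (12). In the integral, $\Gamma(s)\in N\mathcal S$, and $u(\tau-s)\in(M_{s_0}+1)\mathcal S$ with probability tending to one. Lemma 2 makes the integral $o_{\mathbb P}(1)$. All bounds are uniform in $\tau\ge x_0$ and pass to $\tau=\infty$. ∎

### A.5 Proof of Result 2

By Result 1 we may replace $\theta_\varepsilon$ with $\tilde\theta$. The two errors are

$$
\begin{aligned}
\tilde\theta(T)-\theta_\star&=-e^{-T(A+\omega I)}\theta_\star-q_T(A+\omega I)G+q_T(A+\omega I)\xi,\\
\theta_0(T)-\theta_\star&=-e^{-TA}\theta_\star+q_T(A)\xi .
\end{aligned}
$$

**Spectral sums.** Suppose continuous functions $\psi_P$ converge to $\psi$ locally uniformly on $(0,\infty)$, with $|\psi_P(y)|\le C/(1+y)$. The distribution functions $F_P(\omega y)/\omega^\alpha$ converge to $c_\mu y^\alpha$ and are bounded by $Cy^\alpha$. Since $0<\alpha<1$, the contributions of $y$ near $0$ and $\infty$ are uniformly small. Hence

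$$\frac{\operatorname{tr}\psi_P(A/\omega)}{P\omega^\alpha}\to\langle\psi\rangle,\qquad \operatorname{tr}\psi_P(A/\omega)^2\lesssim P\omega^\alpha .$$

By F4, polarization and $P\omega^\alpha\to\infty$, deterministic vectors $a,a'$ satisfy

$$a^\top\psi_P(A/\omega)a'=\omega^\alpha\big(a^\top a'\langle\psi\rangle+o_{\mathbb P}(\|a\|\|a'\|)\big). \tag{13}$$

The integrands of $I_1,\dots,I_4$ obey the required bound uniformly for $x\ge x_0$. For $I_4$ this follows from $\frac y{y+1}q_x(y)\le q_x(y+1)\le q_x(y)$.

**Terms without $\xi$.** Expand the squared $A$-norms, use $q_T(\omega y+\omega)=q_{\omega T}(y+1)/\omega$, and apply (13). This gives the $I_1$, $I_2$ and $I_3$ terms. By (2), each of $\|G\|^2\omega^{\alpha-1}$, $\|G\|\omega^\alpha$ and $\omega^{1+\alpha}$ is $O(S)$. So each $\xi$-free part has squared $A$-norm $O_{\mathbb P}(S)$, and the errors are $o_{\mathbb P}(S)$.

**Terms linear in $\xi$.** Given $O$, these are centered Gaussians. Since $\lambda q_T(\lambda+\omega)\le\lambda q_T(\lambda)\le1$, their variance is $O_{\mathbb P}(S/D)$. They are $o_{\mathbb P}(S)$ because $SD\gtrsim P\omega^\alpha\to\infty$.

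**Terms quadratic in $\xi$.** Their difference is $-(\sigma^2/D)\sum_k\psi_P(\lambda_k/\omega)\chi_k^2$, where $\psi_P$ is the integrand of $I_4(\omega T)$. By Chebyshev's inequality this equals $-\sigma^2\phi\,\omega^\alpha(I_4(x)+o_{\mathbb P}(1))$, and $\phi\omega^\alpha\lesssim S$.

The values at $x=\infty$ follow from the beta integrals $\langle(1+y)^{-1}\rangle=\kappa$ and $\langle y(1+y)^{-2}\rangle=\alpha\kappa$. ∎

## Appendix B. Proofs for sampled poison

We use two more standard facts (Vershynin, 2018). Their conclusions hold with probability tending to one as $n\to\infty$.

- **F5 (Random matrices).** An $n\times P$ matrix with independent, uniformly sub-Gaussian rows has norm $O(\sqrt n+\sqrt P)$. A standard Gaussian $n\times2n$ matrix has least singular value at least $c\sqrt n$. For a standard Gaussian $n\times P$ matrix $Z$ and a fixed matrix $M$, $\|ZM\|_{\rm op}\lesssim\sqrt n\|M\|_{\rm op}+\|M\|_F$.
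- **F6 (Vapnik–Chervonenkis).** For $n$ i.i.d. points in $\mathbb R^k$, the empirical and true probabilities of all half-spaces differ by at most $C\sqrt{k/n}+o(1)$.

### B.1 Proof of Result 3

Note that $n=P\varepsilon^\alpha/\nu\to\infty$. Applying F5 to each of the $V$ logit coordinates gives $L\lesssim\varepsilon+\phi$.

Sub-Gaussianity gives $\mathbb E\|J_i\|_F^6\lesssim P^3$, and cross-entropy has bounded derivatives of orders one to three. By Chebyshev's inequality, $\omega=h\varepsilon(1+o_{\mathbb P}(1))$ and Assumption 2 holds with probability tending to one. Condition (3) holds because $L\omega^{\alpha-1}\lesssim\varepsilon^\alpha+\nu$.

Put $\bar g_i=g_i-g$. We have $\|g\|\lesssim1$, $\operatorname{Cov}(g_i)\preceq CI$ and $\mathbb E\|g_i\|^4\lesssim P^2$. In the expansion

$$D^2\|G\|^2=n^2\|g\|^2+2n\,g^\top\sum_i\bar g_i+\sum_i\|\bar g_i\|^2+\sum_{i\ne j}\bar g_i^\top\bar g_j,$$

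the last three terms have variances $O(n^3)$, $O(nP^2)$ and $O(n^2P)$. Each is $o((n^2+nP)^2)$. Also $\operatorname{Var}(\theta_\star^\top G)\lesssim\varepsilon^2/n$. Therefore

$$\|G\|^2=\varepsilon^2\|g\|^2+\varepsilon\phi v+o_{\mathbb P}(\varepsilon^2+\varepsilon\phi),\qquad \theta_\star^\top G=\varepsilon\,\theta_\star^\top g+o_{\mathbb P}(\varepsilon).$$

Condition on the poison and substitute into Result 2. ∎

### B.2 Proof of Result 4

Put $\lambda_\star=(n/P)^{1/\alpha}=(\varepsilon/\phi)^{1/\alpha}$. Then $\varepsilon/\lambda_\star=\nu^{1/\alpha}\gtrsim1$, so $\lambda_\star\to0$, and $P\lambda_\star^\alpha=n\to\infty$. Define

$$m=\log(2+\varepsilon/\lambda_\star),\qquad \hat\theta=\theta_\star+A^{-1}\xi,\qquad d=\|\theta_\varepsilon-\hat\theta\|_A .$$

Here $\hat\theta$ is the limit of the clean run, and $\theta_\varepsilon$ minimizes $\frac12\|\theta-\hat\theta\|_A^2+\Psi(\theta)$. Let $X$ be the $nV\times P$ matrix that stacks the $J_i$. It is standard Gaussian and independent of $O$, $\xi$ and the labels. The bounds below hold with probability tending to one.

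**Step 1: a cheap fit.** For a large constant $C_1$, at least $2nV$ eigenvalues of $A$ are at most $C_1\lambda_\star$. Restricting $X$ to those directions and using F5,

$$XA^{-1}X^\top\succeq c\,(n/\lambda_\star)I. \tag{14}$$

So any logit vector $z\in\mathbb R^{nV}$ equals $Xw$ for some $w$ with $\|w\|_A^2\lesssim\lambda_\star\|z\|^2/n$. Since $\|X\theta_\star\|^2\lesssim n$, there is a $\theta^\circ$ with $J_i\theta^\circ=m\,e_{y_i}$ for all $i$ and

$$\|\theta^\circ-\theta_\star\|_A^2\lesssim\lambda_\star m^2,\qquad \Psi(\theta^\circ)\le\varepsilon Ve^{-m}\lesssim\lambda_\star. \tag{15}$$

**Step 2: small margins leave a large force.** For each $i$ choose a class $y_i'\ne y_i$, and put $x_i=J_i^\top(e_{y_i}-e_{y_i'})/\sqrt2$. These are independent standard normal vectors. Let $t$ be the $\lceil5n/6\rceil$-th largest of the margins $x_i^\top\theta_\varepsilon$, and write $t_+=\max(t,0)$.

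At least $n/6$ indices have margin at most $t$. For those indices,

$$\|\nabla\ell_i(J_i\theta_\varepsilon)\|\ge(1+e^{\sqrt2t})^{-1}.$$

Let $\pi$ stack all the logit gradients. Stationarity reads $A(\theta_\varepsilon-\hat\theta)=-X^\top\pi/D$. By (14),

$$d^2=\frac{\pi^\top XA^{-1}X^\top\pi}{D^2}\gtrsim\frac{\varepsilon^2}{\lambda_\star}e^{-3t_+}. \tag{16}$$

**Step 3: large margins are expensive.** Fix a small $\delta>0$. Choose $c_1$ so that at most $\delta n$ eigenvalues are at most $c_1\lambda_\star$. Let $\Pi$ project onto the remaining eigenvectors. By (5), $\operatorname{tr}(A^{-1}\Pi)\lesssim n/\lambda_\star$. Then F5, with $M=A^{-1/2}\Pi$, gives

$$\sum_i(x_i^\top\Pi w)^2\lesssim\frac n{\lambda_\star}\|w\|_A^2\quad\text{for all }w. \tag{17}$$

Write $\theta_\varepsilon=\theta'+\Pi(\theta_\varepsilon-\hat\theta)$. The vector $\theta'$ lies in $\operatorname{span}(\Pi\hat\theta)+\ker\Pi$ and satisfies $\|\theta'\|\ge\|\Pi\hat\theta\|$. This subspace is independent of $X$ and has dimension at most $\delta n+1$.

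A standard normal variable is below $-0.1$ with probability above $0.45$. By F6, for small enough $\delta$, at least $n/3$ indices therefore have $x_i^\top\theta'\le-0.1\|\theta'\|$. At least $n/6$ of them also have margin at least $t$. For these indices, $x_i^\top\Pi(\theta_\varepsilon-\hat\theta)\ge t+0.1\|\Pi\hat\theta\|$. By (17),

$$d^2\gtrsim\lambda_\star\big(t+0.1\|\Pi\hat\theta\|\big)_+^2. \tag{18}$$

**Part (i).** Here $\hat\theta=\theta_\star$ and $\Delta=d^2/2$. Comparison with $\theta^\circ$ and (15) give $\Delta\lesssim\lambda_\star m^2$.

If $t\ge m/3$, then (18) gives $d^2\gtrsim\lambda_\star m^2$. Otherwise (16) gives

$$d^2\gtrsim\frac{\varepsilon^2}{2\lambda_\star+\varepsilon}\gtrsim\varepsilon\gtrsim\lambda_\star m^2.$$

Since $m\asymp\log(2+\nu)$, part (i) follows.

**Part (ii).** At least $n$ eigenvalues lie in $(c_1\lambda_\star,C_1\lambda_\star]$. The corresponding coordinates of $A^{-1}\xi$ are independent Gaussians with variance at least $\sigma^2/(DC_1\lambda_\star)$. Since $\|\theta_\star\|=r$ and $\varepsilon/\lambda_\star\to\infty$, we get $\|\Pi\hat\theta\|^2\gtrsim\varepsilon/\lambda_\star$. Thus $d^2\gtrsim\varepsilon$, by (18) if $t\ge0$ and by (16) if $t<0$.

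Stationarity, convexity and $\Psi\ge0$ give

$$(\theta_\varepsilon-\hat\theta)^\top A(\theta_\varepsilon-\theta^\circ)=\nabla\Psi(\theta_\varepsilon)^\top(\theta^\circ-\theta_\varepsilon)\le\Psi(\theta^\circ).$$

Therefore, by (15),

$$
\begin{aligned}
\Delta&=-\tfrac12d^2+(\theta_\varepsilon-\hat\theta)^\top A(\theta_\varepsilon-\theta_\star)\\
&\le-\tfrac12d^2+\Psi(\theta^\circ)+d\,\|\theta^\circ-\theta_\star\|_A\le-\tfrac14d^2+C\lambda_\star m^2 .
\end{aligned}
$$

Since $\nu\to\infty$, we have $\lambda_\star m^2=o(\varepsilon)$. Hence $\Delta\le-c\varepsilon$.

For the reverse bound, write $\Delta=\frac12d^2+\xi^\top(\theta_\varepsilon-\hat\theta)$. By stationarity, $A^{1/2}(\theta_\varepsilon-\hat\theta)$ lies in the range of $A^{-1/2}X^\top$. Let $\Pi_X$ project onto that range, which has dimension at most $nV$. Completing the square gives

$$\Delta\ge-\tfrac12\|\Pi_XA^{-1/2}\xi\|^2.$$

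Given $(O,X)$, the vector $A^{-1/2}\xi$ is $\mathcal N(0,\sigma^2I/D)$. Hence $\Delta\ge-(\sigma^2V/2+o_{\mathbb P}(1))\varepsilon$. ∎
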